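# Oracle Inequalities for Cross Validation with an Adaptively Built Library

Claude

*Autonomous unpublished manuscript*

**Summary:** Oracle inequalities for cross validation assume that the candidate estimators are fixed in advance. We let each of $K$ candidates depend on which of its predecessors were announced as best, and require an oracle inequality after every submission. The loss is bounded and satisfies a variance condition with exponent $p\in[1,2]$, under which a fixed library gives the remainder $n^{-1/p}$. For classification under Tsybakov's condition, with $K\ge n$ polynomial in $n$ and any fixed leading constant above one, we determine the minimax remainder up to logarithmic factors. For $V$-fold cross validation with fixed $V$ it is $n^{-1/(p+1)}$, even if the covariate distribution is known. For a single split it is $n^{-1/p}+N^{-2/3}$, where $N\ge n$ counts all observed covariates, with or without a response. Thus rotating the folds costs a power of $n$, whereas with a single split the price of adaptivity can be paid in unlabelled data. The upper bounds also cover bounded least squares regression.

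*Key words and phrases:* Model selection, oracle inequality, adaptive data analysis, unlabelled data

## 1 Introduction

Suppose that we observe independent pairs $X_i=(U_i,Y_i)$, $i\le n$, with distribution $P$, and further independent covariates $U_{n+1},\dots,U_N$ without responses. The case $N=n$ is allowed. Given a loss function $L(x,\theta)$, let $\theta_0$ minimize the expected loss over a set $\Theta$, and write
$$R(\theta)=\int\big(L(x,\theta)-L(x,\theta_0)\big)\,dP(x).$$
We assume that there are known maps $\ell_\theta$ and $\phi$ into a Euclidean space, of any dimension, such that
$$L\big((u,y),\theta\big)-L\big((u,y),\theta'\big)=\big\langle \ell_\theta(u)-\ell_{\theta'}(u),\phi(y)\big\rangle,\quad \|\phi(y)\|\le1,\quad \|\ell_\theta(u)-\ell_{\theta'}(u)\|\le 1. \tag{1.1}$$
In particular $0\le R\le1$. We also assume that, for some $B\ge1$ and $p\in[1,2]$,
$$\mathrm E\|\ell_\theta(U_1)-\ell_{\theta_0}(U_1)\|^2\le B\,R(\theta)^{2-p},\qquad\theta\in\Theta. \tag{1.2}$$
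For $p=2$ this is no restriction.

**Example 1.1 (classification).** For $y,\theta(u)\in\{0,1\}$ and the loss $1_{y\ne\theta(u)}$, take $\ell_\theta=\theta$ and $\phi(y)=1-2y$. Then (1.2) is the condition of Tsybakov (2004), with exponent $1/(2-p)$.

**Example 1.2 (regression).** For $y,\theta(u)\in[0,1]$ the loss $(y-\theta(u))^2/4$ satisfies both conditions with $p=1$. See Section 4.

**Example 1.3 (general loss).** Any loss with values in $[0,1]$ satisfies (1.1) if we regard the whole observation as the covariate and take $\phi=1$, $\ell_\theta=L(\cdot,\theta)$ and $N=n$. Then (1.2) is the usual condition on the second moment of the excess loss.

A split $S$ divides the pairs into a training sample and a test sample, with empirical distributions $\mathbb P^0_S$ and $\mathbb P^1_S$. An estimator $\theta_k$ maps empirical distributions into $\Theta$. We judge it by
$$R_k=\mathrm E_S R\big(\theta_k(\mathbb P^0_S)\big). \tag{1.3}$$
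We compare two schemes. In *$V$-fold cross validation* each of $V\ge2$ equal parts of the data serves in turn as the test sample. In a *single split* one fixed half is the test sample. We take $n$ divisible by $V$ in the first case and by $4$ in the second.

For a library $\theta_1,\dots,\theta_K$ fixed in advance, van der Vaart, Dudoit and van der Laan (2006) prove that cross validation attains the smallest $R_k$ in expectation, up to a factor close to one and a remainder of order $n^{-1/p}\log K$. See also Györfi et al. (2002) and Dudoit and van der Laan (2005). The order of the remainder is the same for both schemes.

In practice a library is rarely fixed. One looks at which estimator is doing best and then proposes another. We model this as follows. At time $t=1,\dots,K$ an *analyst* submits $\theta_t$, and a *selector* announces an index $\hat k_t\le t$. The selector sees the data and the submitted maps, and may randomize. The analyst may use the earlier announcements and independent randomization. The analyst's strategy may also depend on $P$, which allows for any prior knowledge. We ask for the smallest remainder in
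$$R_{\hat k_t}\le(1+\delta)\min_{k\le t}R_k+\text{remainder},\qquad t=1,\dots,K. \tag{1.4}$$
Requiring (1.4) at every time is what makes the feedback useful. If only the last choice mattered, the selector could withhold all information.

For classification with $K\ge n$ polynomial in $n$, the answer up to logarithmic factors is as follows (Corollary 5.3).

| Library and scheme | Remainder | $p=2$ | $p=1$ |
|---|---|---|---|
| fixed, either scheme | $n^{-1/p}$ | $n^{-1/2}$ | $n^{-1}$ |
| adaptive, $V$-fold | $n^{-1/(p+1)}$ | $n^{-1/3}$ | $n^{-1/2}$ |
| adaptive, single split | $n^{-1/p}+N^{-2/3}$ | $n^{-1/2}$ | $n^{-1}+N^{-2/3}$ |

The second line holds for the best possible selector. The target (1.3) depends on the training data, so correct announcements reveal information about these data. When the folds rotate, they reveal information about every test observation too.

The third line shows that with a single split the responses hardly wear out. If the covariate distribution is known, the rate for a fixed library is recovered up to a power of $\log n$, for any $K$. One can then even report the risks of all the candidates, with errors that are only a power of $\log(nK)$ larger than for a fixed library (Theorem 3.3). Our method arranges the test sample in a chain of folds, in which each fold corrects the overfitting of its predecessor and is itself exposed less often.

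The reuse of a single test sample has been studied under the name of adaptive data analysis, by Dwork et al. (2015) and many others. For tracking the smallest risk with $p=2$, Blum and Hardt (2015) obtain the rate $n^{-1/3}$. Hardt (2017) improves this to $n^{-2/5}$, and shows that $n^{-1/3}$ is optimal for rules whose updates stay close to the empirical risk. For estimating all risks, Bassily et al. (2016) obtain $K^{1/4}n^{-1/2}$ up to logarithms. On a finite sample space they obtain $n^{-1/3}$ with logarithmic dependence on $K$, and Lyu and Talwar (2024) show this to be essentially optimal for answers that are also close to the empirical means. Huh (2026) studies efficient procedures for distributions that are dense relative to a known one.

The dependence on accuracy has recently been improved. Cohen and Stemmer (2026) report a procedure of Lyu with error about $\sqrt K/n+n^{-1/4}$, and Gribelyuk et al. (2026) take up the question whether $\sqrt K/n+n^{-1/2}$ is attainable. The latter bound is the case $N=n$ of Theorem 3.3, for which we claim no priority. Our contributions are the separation between multi-fold and single-split validation, and the separation between the roles of responses and covariates, over the whole range of $p$.

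We borrow several tools. Counting the possible histories is the argument of Blum and Hardt (2015) and Dwork et al. (2015). Correcting weights only when a noisy test detects an error goes back to Hardt and Rothblum (2010). Extracting information through a sequence of small improvements is the device of Hardt (2017). The proof of Theorem 5.2 adapts the fingerprinting arguments of Tardos (2003), Hardt and Ullman (2014) and Steinke and Ullman (2015).

We write $Pf=\int f\,dP$, and $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. Throughout, $\beta\in(0,1/2]$ is an error probability and
$$\Lambda=\log(nK/\beta),\qquad \omega=\min(K^{1/2},N^{1/3})/N.$$
All maps are assumed measurable.

Sections 2 and 3 give the oracle inequalities for the two schemes. Section 4 applies them to regression, and Section 5 gives the lower bounds for classification. The longer proofs are in Section 6.

## 2 Oracle inequalities for multi-fold cross validation

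Both of our selectors start with $\hat k_1=1$. At each later time they either keep the current index or switch to the new one. For two candidates put
$$v_{a,t}=\mathrm E_S P\big\|\ell_{\theta_a(\mathbb P_S^0)}-\ell_{\theta_t(\mathbb P^0_S)}\big\|^2.$$

**Lemma 2.1** *Assume (1.2). Suppose that no switch increases the risk, and that whenever an index $a$ is kept at time $t$,*
$$R_a-R_t\le\sqrt{\kappa v_{a,t}}+\kappa'$$
*for given $\kappa,\kappa'\ge0$. Then (1.4) holds for every $\delta\in(0,1]$, with remainder $16(B\kappa/\delta^{2-p})^{1/p}+2\kappa'$.*

**Proof:** The announced risk is nonincreasing, so it suffices to compare $R_{\hat k_t}$ with $R_t$. We may assume that $a$ is kept and $R_a>R_t$. By (1.2) and Jensen's inequality, $v_{a,t}\le4BR_a^{2-p}$. The square root is therefore at most $2\sqrt{B\kappa}\,R_a^{1-p/2}$.

If this exceeds $\delta R_a/2$, then $R_a^{p/2}<4\sqrt{B\kappa}/\delta$, and it is at most $8(B\kappa/\delta^{2-p})^{1/p}$. In either case
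$$(1-\delta/2)R_a\le R_t+8(B\kappa/\delta^{2-p})^{1/p}+\kappa'.$$
Finally $(1-\delta/2)^{-1}\le1+\delta\le2$. □

**Theorem 2.2** *Assume (1.1) and (1.2). For $V$-fold cross validation there is a selector, depending on $p$, such that for every analyst the following holds with probability at least $1-\beta$. For all $t\le K$ and $\delta\in(0,1]$,*
$$R_{\hat k_t}\le(1+\delta)\min_{k\le t}R_k+C\Big(\frac{B}{\delta^{2-p}}\Big)^{1/p}\Big(\frac{V\Lambda}{n}\Big)^{1/(p+1)}.$$

**Proof:** Let $\rho=(V\Lambda/n)^{1/(p+1)}$. We may assume $\rho\le1$. Put $J=\lceil1/\rho\rceil$ and $\gamma=(J+3)V\Lambda/n\le5\rho^p$.

With current index $a$ at time $t$, let $f_S$ be the loss of $\theta_a(\mathbb P^0_S)$ minus the loss of $\theta_t(\mathbb P^0_S)$. Switch if
$$\mathrm E_S\mathbb P^1_S(\lambda f_S-\lambda^2f_S^2)>\lambda\rho+\gamma$$
for some $\lambda=2^{-i}$ with $1\le i\le\lceil\log_2n\rceil$.

For $|z|\le1/2$ we have $e^{z-z^2}\le1+z$ and $e^{-z+z^2}\le1-z+4z^2$. Fix the two estimators, $S$ and $\lambda$, and condition on the training sample. By Markov's inequality,
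$$\lambda Pf_S-4\lambda^2Pf_S^2-\gamma\le\mathbb P^1_S(\lambda f_S-\lambda^2f_S^2)\le\lambda Pf_S+\gamma, \tag{2.1}$$
except with probability $2e^{-(J+3)\Lambda}$.

Given the analyst's randomization, the two estimators are determined by $t$ and the earlier switching times. There are at most $K^{J+1}$ possibilities with at most $J$ switches. Hence, with probability at least $1-\beta$, (2.1) holds for all of these and for all $S$ and $\lambda$.

On this event each of the first $J$ switches would lower the risk by more than $\rho$, so there are fewer than $J$ switches. If $a$ is kept, then $R_a-R_t\le\rho+4\lambda v_{a,t}+2\gamma/\lambda$ for every $\lambda$ in the grid. This gives $R_a-R_t\lesssim\rho+\sqrt{\gamma v_{a,t}}+\gamma$, and Lemma 2.1 applies. □

## 3 Oracle inequalities for a single split

In this section the analyst may also inspect the training half. We first construct a procedure that answers threshold questions about
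$$\mu(g)=\mathrm E\langle g(U_1),\phi(Y_1)\rangle .$$
It handles up to $K_0$ questions, and stops after $J\le K_0$ positive answers.

The procedure uses $F=\lfloor\log_2J\rfloor+2$ disjoint folds of $m$ pairs, with empirical distributions $\mathbb P_1,\dots,\mathbb P_F$. It also uses $N_0\ge m$ further covariates, with empirical distribution $\mathbb Q$. Put
$$x=\log\frac{16FK_0N_0}{\beta},\qquad\gamma=\frac{176x}{m},\qquad\sigma=\frac{\gamma}{3x},\qquad\eta=\min\Big(\frac12,\frac{\gamma N_0}{8000\,x^{3/2}\sqrt J}\Big).$$
A *question* is a pair $(g,c)$ with $\sup_u\|g(u)\|\le\eta$ and $c\in\mathbb R$. It asks whether $\mu(g)>c$.

Fold $l$ has a state consisting of three functions $(W_l,w_l,s_l)$, initially $(1,0,0)$. A *step* $g$ on this fold replaces the state by
$$\big(W_l(1+\langle g,\phi\rangle),\ w_l+g,\ s_l+\|g\|^2\big).$$
Let $H(w)=\|w\|^2/2$ for $\|w\|\le1$, and $H(w)=\|w\|-1/2$ otherwise. The gradient $\nabla H$ is the projection onto the unit ball, so it is bounded by one and 1-Lipschitz. The corrected estimate of $\mu(g)$ from fold $l$ is
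$$\mu_l(g)=\mathbb P_l\big(W_l\langle g,\phi\rangle\big)+12\,\mathbb Q\langle\nabla H(w_l),g\rangle .$$

A *test* of a statistic $T$ *fires* if $T+\nu>2\gamma+\nu_0$. Here $\nu$ is a new Laplace variable of scale $2\sigma$ for each test. The variable $\nu_0$ is Laplace of scale $\sigma$, and is redrawn after each firing. A question $(g,c)$ is answered in two stages.

1. For $l=1,\dots,F-1$ and $g'=g,-g$, test the statistic
$$\mu_l(g')-\mu_{l+1}(g')-18\,\mathbb Q\|g\|^2.$$
Call this a test on *link* $l$. If it fires, make a *move*: apply the step $-g'$ to fold $l$ and the step $g'/2$ to fold $l+1$. Then begin stage 1 again.
2. After a complete pass without a firing, test the statistic
$$\frac{\mu_1(g)-c}{18F}-\mathbb Q\|g\|^2.$$
Call this a test on link $0$. Answer yes if it fires, and no otherwise.

The procedure is abandoned if it makes $J$ moves.

**Lemma 3.1** *Let the questions depend on the earlier answers and on randomness independent of the folds, of $\mathbb Q$ and of the Laplace variables. With probability at least $1-\beta$ the procedure is not abandoned, and for every question that it answers,*
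$$\text{yes implies }\mu(g)>c,\qquad\text{no implies }\mu(g)\le c+108F\big(P\|g\|^2+\gamma\big).$$

The proof is in Section 6.1. It shows that link $l$ fires at most $2^{-l}J$ times. The last link therefore never fires, and the last fold is not overfitted.

To apply the lemma we form the folds from half of the test sample, with $m=\lfloor n/(4F)\rfloor$. The covariates of the other half join the unlabelled ones, so that $N_0=N-3n/4\ge N/4$. If $m=0$, the bounds below are trivial.

A *comparison* of $f$ with $c$, where $\|f\|\le1$, asks the questions $(\lambda f,\lambda c)$ for $\lambda=\eta2^{-i}$ and $0\le i\le\lceil\log_2n\rceil$. It *succeeds*, and ends, at the first yes. On the event of the lemma, success implies $\mu(f)>c$. For $v=P\|f\|^2$, some $\lambda$ in the grid satisfies $\lambda v+\gamma/\lambda\le3\sqrt{\gamma v}+2\gamma/\eta$. Hence failure implies
$$\mu(f)-c\lesssim\sqrt{\frac{F^3x\,P\|f\|^2}{n}}+\frac{F^2x}{n}+\frac{Fx^{3/2}\sqrt J}{N}. \tag{3.1}$$

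**Theorem 3.2** *Assume (1.1) and (1.2). For a single split there is a selector, not depending on $p$, $B$ or $\delta$, such that for every analyst the following holds with probability at least $1-\beta$. For all $t\le K$ and $\delta\in(0,1]$,*
$$R_{\hat k_t}\le(1+\delta)\min_{k\le t}R_k+C\Big(\frac{B\Lambda(\log n)^3}{\delta^{2-p}\,n}\Big)^{1/p}+C\,\omega\,\Lambda^{3/2}\log n .$$
*If the covariate distribution is known, the last term can be omitted.*

**Proof:** We may assume $\Lambda(\log n)^3\le n$. For $N=n^3$ the last term is then dominated by the one before it. We can therefore discard covariates beyond this number, or simulate this many if their distribution is known. So let $N\le n^3$.

If $K\le N^{2/3}$, put $\rho=0$ and $J=K$. Otherwise put $\rho=N^{-2/3}$ and $J=\lceil1/\rho\rceil$. Take $K_0=K(\lceil\log_2n\rceil+1)$. Then $F\lesssim\log n$, $x\lesssim\Lambda$ and $\rho+\sqrt J/N\lesssim\omega$.

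With current index $a$ at time $t$, compare $f=\ell_{\theta_a(\mathbb P_S^0)}-\ell_{\theta_t(\mathbb P_S^0)}$ with $\rho$, and switch if the comparison succeeds. If the procedure has stopped or been abandoned, keep $a$.

Here $\mu(f)=R_a-R_t$. On the event of Lemma 3.1 every switch lowers the risk by more than $\rho$. There are thus fewer than $J$ switches, and the procedure does not stop. The result follows from (3.1) and Lemma 2.1. □

The same procedure can give numerical feedback on every submission.

**Theorem 3.3** *Let an analyst submit functions $f_1,\dots,f_K$ with $\|f_t\|\le1$, and receive a number $\hat\mu_t$ after each. There is a procedure such that for every analyst, with probability at least $1-\beta$ and for all $t$,*
$$|\hat\mu_t-\mu(f_t)|\lesssim\Lambda^2\sqrt{\frac{P\|f_t\|^2}{n}}+\frac{\Lambda^3}{n}+\Lambda^{5/2}\frac{\sqrt K}{N}.$$
*If the covariate distribution is known, the last term can be omitted.*

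**Proof:** As before we may assume $N\le nK$. Take $J=K$ and $K_0=K(2n+1)(\lceil\log_2n\rceil+1)$, so that $F,x\lesssim\Lambda$. Compare $f_t$ with $c=1,1-1/n,\dots,-1$ in turn. Report the first $c$ for which the comparison succeeds, or $-1$ if there is none.

On the event of Lemma 3.1 we have $\hat\mu_t\le\mu(f_t)$. Also a comparison has failed at some $c\le\hat\mu_t+1/n$, because $c=1$ cannot succeed. Now apply (3.1). □

## 4 Least squares regression

Let $Y$ take values in $[0,1]$, let $\Theta$ consist of all functions with values in $[0,1]$, and let $\theta_0$ be the regression function.

**Corollary 4.1** *For a single split write $\hat\theta_k=\theta_k(\mathbb P^0_S)$. With probability at least $1-\beta$ the selector of Theorem 3.2 satisfies, for all $t\le K$ and $\delta\in(0,1]$,*
$$P(\hat\theta_{\hat k_t}-\theta_0)^2\le(1+\delta)\min_{k\le t}P(\hat\theta_k-\theta_0)^2+C\frac{\Lambda(\log n)^3}{\delta n}+C\frac{\Lambda^{3/2}\log n}{N^{2/3}}.$$

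**Proof:** Use the loss $(y-\theta(u))^2/4$, with $\phi(y)=(1,y)/\sqrt2$ and $\ell_\theta=(\theta^2,-2\theta)/\sqrt8$. Then $\|\ell_\theta-\ell_{\theta'}\|\le|\theta-\theta'|$ and $R(\theta)=P(\theta-\theta_0)^2/4$. Thus (1.1) and (1.2) hold with $p=1$ and $B=4$. □

For a library of polynomial size, about $n^{3/2}$ unlabelled covariates therefore restore the remainder $1/n$, up to logarithms.

## 5 Classification

Consider Example 1.1 on a countably infinite covariate space, with $\Theta$ the set of all classifiers. Let $\mathcal P_p$ be the set of distributions that satisfy (1.2) with $B=4$. For a leading constant $A\ge1$, define the minimax remainder as
$$\inf_{\text{selector}}\ \sup_{P\in\mathcal P_p,\ \text{analyst}}\ \max_{t\le K}\ \mathrm E\Big(R_{\hat k_t}-A\min_{k\le t}R_k\Big)^+ .$$
Write $\Delta_V$ for its value under $V$-fold cross validation, and $\Delta_1$ for its value under a single split.

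**Theorem 5.1** *Fix $V\ge2$, $A\ge1$ and $p\in[1,2]$. There is $c>0$ such that, for all sufficiently large $n$, all $K\ge n$ and all $N$,*
$$\Delta_V\ge c\,(n\log n)^{-1/(p+1)}.$$
*This remains true if the selector is told the covariate distribution.*

**Theorem 5.2** *For all $A\ge1$, $p\in[1,2]$ and $K\ge2$, we have $\Delta_1\gtrsim n^{-1/p}+\omega/A$.*

**Corollary 5.3** *Fix $V\ge2$, $A>1$, $p\in[1,2]$ and $a\ge1$, and let $n\le K\le n^a$. Up to constants and powers of $\log n$, the remainder $\Delta_V$ equals $n^{-1/(p+1)}$, and $\Delta_1$ equals $n^{-1/p}+N^{-2/3}$.*

**Proof:** The upper bounds follow from Theorems 2.2 and 3.2 with $\beta=1/n$ and $\delta=\min(A-1,1)$. The lower bounds follow from Theorems 5.1 and 5.2, because either $\omega=N^{-2/3}$ or $N^{-2/3}<1/K\le n^{-1/p}$. □

Up to logarithms, a single split thus attains the rate of a fixed library exactly when $N\ge n^{3/(2p)}$. For $p\ge3/2$ no unlabelled data are needed. Two-fold cross validation trains on samples of the same size, but no amount of unlabelled data restores its rate.

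Theorem 3.3 also applies here, with $\phi(y)=(y,1-y)$ and $f_t=(1-\theta,\theta)$ for the $t$th classifier $\theta$. It estimates all $K$ misclassification probabilities to within $n^{-1/2}+\sqrt K/N$, up to powers of $\Lambda$.

The lower bounds concern the least favourable analyst, and do not say that a particular search heuristic overfits at these rates. We have not determined the exact logarithmic factors, or the dependence on a growing $V$.

## 6 Proofs

### 6.1 The chain of folds

Call a random output of a sample *$(\epsilon,\zeta)$-private* if
$$\mathrm E\psi(\text{output})\le e^\epsilon\,\mathrm E\psi(\text{output}')+\zeta$$
for every function $\psi$ with values in $[0,1]$, whenever the two input samples differ in one entry. We use two results from Dwork and Roth (2014).

(a) Suppose that each of a sequence of statistics changes by at most $d$ when one entry of the sample changes. Test them as in Section 3 until the first firing. The sequence of outcomes is $(2d/\sigma,0)$-private (their Theorem 3.23).

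(b) For every $\zeta\in(0,1)$, an adaptive composition of $k$ procedures that are each $(\epsilon_0,0)$-private is $(\epsilon,\zeta)$-private, with $\epsilon=\epsilon_0\sqrt{2k\log(1/\zeta)}+k\epsilon_0(e^{\epsilon_0}-1)$ (their Theorem 3.20).

Bounds of the following kind are known (see Feldman and Steinke (2017)). We include a short proof.

**Lemma 6.1** *Let $h$ be a $[0,1]$-valued function that is a $(1/4,e^{-2x})$-private output of an i.i.d. sample of size $N_0$ from $P$, where $x\ge\max(1,\log N_0)$. Let $\mathbb Q$ be the empirical distribution. Each of the inequalities*
$$Ph\le2\mathbb Qh+5x/N_0,\qquad\mathbb Qh\le2Ph+5x/N_0$$
*fails with probability at most $e^{-x}$.*

**Proof:** Put $\zeta=e^{-2x}$ and $\chi(z)=\min(1,e^{z/5-x})$. This function is nondecreasing, and $\chi(z+a)\le e^{a/5}\chi(z)$ for $a\ge0$.

Let $Z=N_0Ph-2\sum_ih(U_i)$, and let $Z_i$ be the same expression without the term in $h(U_i)$. Then $Z\le Z_i\le Z+2$. Exchanging $U_i$ with an independent copy and using privacy, we find
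$$\mathrm E\big[Ph\,\chi(Z)\big]\le\mathrm E\big[Ph\,\chi(Z_i)\big]\le e^{1/4}\,\mathrm E\big[h(U_i)\chi(Z_i)\big]+\zeta\le2\,\mathrm E\big[h(U_i)\chi(Z)\big]+\zeta.$$
Summing over $i$ gives $\mathrm EZ\chi(Z)\le N_0\zeta$.

For $Z=\sum_ih(U_i)-2N_0Ph$ we have $Z-1\le Z_i\le Z$. The exchange in the other direction gives $\mathrm E[h(U_i)\chi(Z)]\le2\,\mathrm E[Ph\,\chi(Z)]+2\zeta$, and hence $\mathrm EZ\chi(Z)\le2N_0\zeta$.

Finally $z\chi(z)\ge5x1_{z\ge5x}-2e^{-x}$ for all $z$. In both cases $\mathrm P(Z\ge5x)\le4e^{-x}/(5x)$. □

**Lemma 6.2** *Let $(W,w,s)$ result from a fixed sequence of steps, each bounded in norm by $1/2$, and put $h=6H(w)+3s$. Except with probability $e^{-z}$,*
$$\mathbb P_lW-1\ge\mu(w)-Ph-z/m.$$

**Proof:** Put $a=\langle w,\phi\rangle$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we have $W-1\ge\log W\ge a-s$. Also $W\ge0$. Therefore
$$e^{1-W}\le e^{\min(1,s-a)}\le e^{\min(1,-a)}+3s.$$
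If $\|w\|\le1$, then $e^{-a}\le1-a+a^2\le1-a+2H(w)$. If $\|w\|>1$, then $1-a+6H(w)\ge5\|w\|-2>e$. In both cases $e^{1-W}\le1-a+h$. It follows that $Pe^{1-W}\le\exp(Ph-\mu(w))$. Apply Markov's inequality to $\exp(m\mathbb P_l(1-W))$. □

**Proof of Lemma 3.1:** There are at most $K_0+J$ passes through stage 1, and hence at most $T_0=4FK_0$ tests in all. Let $j_i$ be the number of firings on link $i$, and put $r_l=\sum_{i\ge l-1}j_i$. The states in Steps 2 to 4 are those at the end of the run.

*Step 1: the noise.* Except with probability $2T_0e^{-x}$, every test has $|\nu-\nu_0|\le3\sigma x=\gamma$. Then a statistic that fires exceeds $\gamma$, and a statistic that does not fire is at most $3\gamma$.

*Step 2: the covariates.* Fix the folds and the questioner's randomness. The questions and states are then functions of the outcomes of the tests. Each statistic depends on $\mathbb Q$ through the average of a function bounded by $24\eta+18\eta^2\le33\eta$. By (a), each stretch of tests up to a firing is $(\epsilon_0,0)$-private, with
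$$\epsilon_0=\frac{132\eta}{N_0\sigma}\le\frac1{20\sqrt{Jx}}.$$
There are at most $2J$ stretches. By (b) the whole sequence of outcomes is $(1/4,e^{-2x})$-private.

Fold $l$ receives at most $r_l$ steps, so $h_l=6H(w_l)+3s_l$ is bounded by $4r_l$. Apply Lemma 6.1 to $h_l/(4\max(r_l,1))$, and to $\|g\|^2$ for each question. Except with probability $(F+2K_0)e^{-x}$, for all folds and questions,
$$Ph_l\le2\mathbb Qh_l+\frac{20r_lx}{m},\qquad P\|g\|^2\le2\mathbb Q\|g\|^2+\gamma,\qquad\mathbb Q\|g\|^2\le2P\|g\|^2+\gamma. \tag{6.1}$$

*Step 3: counting.* Fix $l$. Condition on $\mathbb Q$, the Laplace variables, the questioner's randomness and the folds $1,\dots,l-1$. The tests on links below $l-1$ use no other data. The whole run is therefore determined by the serial numbers of the tests that fire on links $l-1,\dots,F-1$.

Consequently, if $r_l=r$, the state of fold $l$ belongs to a list of at most $T_0^r$ states, and this list does not depend on fold $l$. Apply Lemma 6.2 to each of them with $z=2rx$. Except with probability $F\sum_{r\ge1}T_0^re^{-2rx}\le2Fe^{-x}$, for every $l$,
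$$\mathbb P_lW_l-1\ge\mu(w_l)-Ph_l-2r_lx/m. \tag{6.2}$$
If $r_l=0$, both sides are zero.

*Step 4: a potential.* Define
$$\Phi_l=\mathbb P_lW_l-1+2\mathbb Qh_l,\qquad\Phi=\sum_{l=1}^F2^l\Phi_l.$$
Initially $\Phi=0$. Since $\nabla H$ is 1-Lipschitz, a step $g$ increases $\Phi_l$ by at most $\mu_l(g)+12\mathbb Q\|g\|^2$. A move on link $l$ therefore decreases $\Phi$ by at least
$$2^l\big(\mu_l(g')-\mu_{l+1}(g')-18\mathbb Q\|g\|^2\big)>2^l\gamma.$$

On the other hand, (6.1) and (6.2) give $\Phi_l\ge\mu(w_l)-22r_lx/m=\mu(w_l)-r_l\gamma/8$. Every move preserves the identity $\sum_l2^lw_l=0$, so the terms $\mu(w_l)$ cancel in the weighted sum. Thus
$$\gamma\sum_{i\ge1}2^ij_i\le-\Phi\le\frac\gamma8\sum_l2^lr_l\le\frac\gamma2\sum_{i\ge0}2^ij_i .$$
We conclude that
$$\sum_{i\ge1}2^ij_i\le j_0\le J.$$
There are at most $J/2$ moves, so the procedure is not abandoned. Since $2^{F-1}>J$, we also have $j_{F-1}=0$.

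*Step 5: accuracy.* The run now coincides with the run in which all tests on link $F-1$ are forced not to fire. The questions in that run are independent of fold $F$, and $\mu_F(g)=\mathbb P_F\langle g,\phi\rangle$. Use Markov's inequality and the bound $e^a\le1+a+a^2$ for $|a|\le1$. Except with probability $2K_0e^{-x}$, all these questions satisfy
$$|\mu_F(g)-\mu(g)|\le P\|g\|^2+x/m.$$
By (6.1) the right side is at most $2\mathbb Q\|g\|^2+2\gamma$.

At the end of stage 1 we have $|\mu_l(g)-\mu_{l+1}(g)|\le18\mathbb Q\|g\|^2+3\gamma$ for every $l<F$. Adding these inequalities gives
$$|\mu_1(g)-\mu(g)|\le18F\big(\mathbb Q\|g\|^2+\gamma\big).$$
By Step 1, a yes implies $\mu(g)>c$, and a no implies $\mu(g)-c\le18F(2\mathbb Q\|g\|^2+4\gamma)$. By (6.1) the last expression is at most $108F(P\|g\|^2+\gamma)$.

The exceptional probabilities sum to at most $4T_0e^{-x}\le\beta$. □

### 6.2 A staircase

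Both lower bounds use the following construction. We choose $P$ at random, which is legitimate because a supremum is at least an average.

Take disjoint sets $G_1,\dots,G_J$ of $M$ covariate values each, where $M$ is a multiple of $4$. Each set carries mass $b$, spread uniformly. Choose independent uniform subsets $G_j^*\subset G_j$ of size $M/4$. Let $\vartheta_j$ be the indicator of $G_1^*\cup\dots\cup G_j^*$, with $\vartheta_0=0$.

Under the distribution $P_j$ the response equals $\vartheta_j(U)$ on $G_1,\dots,G_j$, and is Bernoulli$(1/4)$ on the later sets. A further set $\mathcal A$ of mass $\alpha$ is specified below, in the same way for every $j$. The remaining mass lies on points at which $Y=0$.

In round $j$ the analyst submits the constant estimator $\vartheta_{j-1}$. It then submits a *challenger*, whose fitted classifiers agree with $\vartheta_j$ on $G_1\cup\dots\cup G_J$. The challenger is *accepted* if it is the next index announced. We need two facts.

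(i) Under $P_j$ the classifier $\vartheta_j$ is optimal outside $\mathcal A$, and $R(\vartheta_{j-1})=R(\vartheta_j)+b/4$. Every candidate before the $j$th challenger vanishes on $G_j$, and so has risk at least $b/4$.

(ii) Suppose that the analyst does not use $G^*_{j+1},\dots,G^*_J$ in the first $j$ rounds. Then the laws of these rounds under $P_j$ and $P_J$ differ in total variation by $o(1)$ as $M\to\infty$, uniformly in the selector.

To see (ii), note that with probability tending to one no covariate in the later sets occurs twice among the $n$ pairs. The responses on such a set are then drawn with replacement in one case and without replacement in the other, from an urn of size $M$ that contains $M/4$ ones. Below, $o(1)$ always refers to $M\to\infty$ with everything else fixed.

### 6.3 Proof of Theorem 5.1

*The distributions.* For a small constant $c_0$ put $\varepsilon=c_0(n\log n)^{-1/(p+1)}$, and
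$$h=\varepsilon^{p-1}/2,\qquad\alpha=\varepsilon^{2-p}/8,\qquad r=\alpha h=\varepsilon/16,\qquad d=\lceil n\varepsilon^p\rceil,\qquad b=8Ar.$$
Let $\mathcal A$ consist of $d$ points of equal mass. At the $i$th point the response is one with probability $(1+h\sigma_i)/2$, for independent uniform signs $\sigma_i$. An error at such a point adds $r/d$ to the risk. One of the points with $Y=0$, called $u_0$, is given mass $1/2$.

Suppose that a classifier differs from $\theta_0$ on mass $a$ inside $\mathcal A$ and on mass $a'$ outside it. Its risk $R$ is at least $ha+a'/2$. Since $a\le\varepsilon^{2-p}$, we have $a\le(2ha)^{2-p}\le(2R)^{2-p}$. Also $a'\le\min(1,2R)\le(2R)^{2-p}$. Hence every $P_j$ belongs to $\mathcal P_p$.

Reversing one sign $\sigma_i$ changes the law of the data by at most $3n\alpha h^2/d\le1/2$ in Kullback–Leibler divergence. By Pinsker's inequality the total variation distance is at most $1/2$.

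*Messages.* For a subsample, record the number of ones minus the number of zeros at each point of $\mathcal A$, and the number of observations at $u_0$. Call this vector the *message* of the subsample. It lies in $\mathcal M=\{-n,\dots,n\}^{d+1}$.

Put $J=\lceil64V^2\log\#\mathcal M\rceil$. There exist sets $E_1,\dots,E_J\subset\mathcal M$ with the following property: for any $V$ messages and any other message $z$, at least $J/(8V)$ of the sets contain $z$ and none of the $V$ messages. This is a version of the superimposed codes of Kautz and Singleton (1964).

To prove existence, place each message in each set independently with probability $1/V$. A given set has the required pattern with probability at least $V^{-1}(1-1/V)^V\ge1/(4V)$. By Chernoff's bound the property fails with probability at most $(\#\mathcal M)^{V+1}e^{-J/(32V)}<1$.

For large $n$ we have $Jb\lesssim AV^2c_0^{p+1}$. Choose $c_0$ so that $Jb\le1/4$. The masses then fit, and $2J+2\le n\le K$ for large $n$.

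*Recovering the messages.* The $j$th challenger returns $\vartheta_j$ if the message of its training sample is outside $E_j$. Otherwise it returns $\vartheta_j$ with its value at $u_0$ changed to one. Call the round *clean* if $E_j$ contains none of the $V$ training messages.

Consider the quantity $R_{\hat k_t}-A\min_{k\le t}R_k$ at the end of round $j$, under $P_j$. If the round is clean and the challenger is rejected, this quantity is at least $b/4-Ar\ge r$, by (i). If the round is not clean and the challenger is accepted, it is at least $1/(2V)-A(r+b/4)\ge1/(4V)$, for large $n$.

Suppose that some selector has worst-case remainder at most $r/(256V)$. By (ii), under $P_J$:

- the expected number of rejected clean rounds is at most $J/(256V)+o(1)$;
- the expected number of accepted rounds that are not clean is at most $Jr/64+o(1)\le1/2048+o(1)$.

The counts at $u_0$ in the $V$ folds are independent binomial variables. Hence the $V$ training messages are distinct with probability tending to one as $n\to\infty$. For large $n$ and $M$ the following therefore hold together with probability at least $7/8$: the messages are distinct, fewer than $J/(8V)$ clean rounds are rejected, and every accepted round is clean.

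On this event the training messages are exactly the elements of $\mathcal M$ that lie in no set $E_j$ of an accepted round. Their sum is $V-1$ times the message of the full sample. The analyst thus recovers the differences $D_1,\dots,D_d$ between the numbers of ones and zeros in the full sample at the points of $\mathcal A$.

*The last two candidates.* First consider an idealized analyst who always knows the $D_i$. Put $\tau=(1+h)/(1-h)$. Form a set $T\subset\mathcal A$ by including the $i$th point with probability $\min(1,\tau^{-\sigma_iD_i})$, independently over $i$. Submit, in random order, the Bayes classifier of $P_J$ and the classifier obtained by reversing it on $T$.

As a function of $\sigma$, the likelihood of the data is proportional to $\prod_i\tau^{\sigma_iD_i/2}$. The first $J$ rounds depend on $\sigma$ only through the data. For a point in $T$, its likelihood factor times its inclusion probability is
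$$\tau^{\sigma_iD_i/2}\min(1,\tau^{-\sigma_iD_i})=\tau^{-|D_i|/2},$$
which does not depend on $\sigma_i$. Reversing the signs on $T$, together with the random order, therefore preserves the joint law and leaves everything seen by the selector unchanged.

It follows that each fitted classifier of the announced candidate errs at each point of $T$ with conditional probability $1/2$. Given the other signs, the probability that the $i$th point lies in $T$ is one minus the total variation distance considered above, so it is at least $1/2$. The expected contribution of $\mathcal A$ to the announced risk is thus at least $r/4$.

The actual analyst uses the recovered values of the $D_i$, or zeros if the recovery does not produce $V$ messages. The two analysts can be coupled to agree with probability at least $7/8$, and the contribution of $\mathcal A$ never exceeds $r$. The expected announced risk is therefore at least $r/8$. The library contains the Bayes classifier, so its smallest risk is zero. This contradicts the assumed remainder, and hence $\Delta_V\ge r/(256V)$.

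The covariate distribution was not random in this argument, so it may be disclosed to the selector. □

### 6.4 Proof of Theorem 5.2

*The first term.* Use the set $\mathcal A$ of Section 6.3 with $\varepsilon=n^{-1/p}$, so that $d=1$, and omit the staircase. Submit the two possible Bayes classifiers. The two laws of the data are within total variation distance $1/2$, so the selector chooses wrongly with average probability at least $1/4$. Hence $\Delta_1\ge n^{-1/p}/64$.

*The second term.* Put
$$J=\min\big(\lfloor K/2\rfloor,\lfloor N^{2/3}\rfloor\big),\qquad\alpha=\frac{\sqrt J}{100N},\qquad b=\frac\alpha A .$$
Then $\alpha+Jb\le1$. Let $\mathcal A=\{1,\dots,M\}\times\{0,1\}^J$. Spread its mass uniformly over the points $(i,e_i)$, where $e_1,\dots,e_M$ are independent and uniform on $\{0,1\}^J$. Set $Y=0$ on $\mathcal A$. Every classifier differs from $\theta_0$ on mass at most twice its risk, so $P_j\in\mathcal P_p$.

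Let $I$ be the set of indices $i$ that occur among the $N$ observed covariates. Then $\mathrm E\#I\le N\alpha$.

The analyst keeps scores $Z_i$, initially zero, and calls $i$ *active* until $Z_i\ge4\sqrt J$. In round $j$ it draws $q_j$ from the density $1/(\pi\sqrt{q(1-q)})$ on $(0,1)$. It then draws independent Bernoulli$(q_j)$ variables $\xi_{ij}$, and puts $c_{ij}=\xi_{ij}1\{i\text{ active}\}$.

The challenger is the constant estimator that equals $\vartheta_j$ outside $\mathcal A$, and equals
$$z_j\oplus e_{ij}\oplus c_{ij}\qquad\text{at }(i,z)\in\mathcal A,$$
where $\oplus$ is addition modulo two. Its risk under $P_j$ is $\alpha M^{-1}\sum_ic_{ij}$.

Let $a_j$ be the indicator that the challenger is rejected. Each active score is increased by $a_j\psi_{ij}$, where
$$\psi_{ij}=\frac{\xi_{ij}-q_j}{\sqrt{q_j(1-q_j)}}.$$

We analyse this process under $P_J$. For $i\notin I$ the bit $e_{ij}$ is independent of the data and of the earlier rounds, and so conceals $c_{ij}$. Given the past, $a_j$ therefore depends on $q_j$ and the new bits only through the $\xi_{ij}$ with $i\in I$ active. This has two consequences.

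First, for $i\notin I$ the score is a martingale with variance at most $J$. By Kolmogorov's inequality, $i$ becomes inactive with probability at most $1/16$. At any given time, at least half of the indices are thus active with probability at least $7/8-o(1)$.

Second, the conditional probability $g_j(q)$ of rejection, given the past and $q_j=q$, is a polynomial in $q$. Differentiating the Bernoulli likelihood gives
$$\mathrm E\Big[a_j\sum_{i\in I\text{ active}}\psi_{ij}\ \Big|\ \text{past},\ q_j=q\Big]=\sqrt{q(1-q)}\,g_j'(q).$$
The average of the right side over $q_j$ is $(g_j(1)-g_j(0))/\pi$.

A final score is at most $4\sqrt J+\max_j|\psi_{ij}|$. Given the data, the expectation of this maximum is at most $\sqrt J$. Summing over the rounds, we obtain
$$\sum_{j=1}^J\mathrm E\big(g_j(1)-g_j(0)\big)=\pi\,\mathrm E\sum_{i\in I}Z_i\le5\pi\sqrt J\,N\alpha<J/6.$$
Hence there is a round $j$ with $\mathrm Eg_j(0)\ge1/3$ or $\mathrm Eg_j(1)\le1/2$. Modify the analyst so that it uses $q_j=0$ in the first case and $q_j=1$ in the second, and pass to $P_j$ by (ii).

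In the first case the challenger has risk zero. It is rejected with probability at least $1/3-o(1)$, and the announced risk is then at least $b/4$.

In the second case, with probability at least $3/8-o(1)$, the challenger is accepted and has risk at least $\alpha/2$. The candidate $\vartheta_{j-1}$ has risk $b/4$, so the announced risk exceeds $A$ times the smallest risk by at least $\alpha/4$.

In both cases the worst-case remainder is at least a constant times $\alpha/A$, and $\alpha\gtrsim\omega$. □

## References

R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. In *Proc. ACM Symposium on Theory of Computing*, 2016.

A. Blum and M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. In *Proc. International Conference on Machine Learning*, 2015.

E. Cohen and U. Stemmer. No escape from the quadratic barrier: adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008, 2026.

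S. Dudoit and M. J. van der Laan. Asymptotics of cross-validated risk estimation in estimator selection and performance assessment. *Stat. Methodol.*, 2(2):131–154, 2005.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In *Advances in Neural Information Processing Systems*, 2015.

C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 9(3–4):211–407, 2014.

V. Feldman and T. Steinke. Generalization for adaptively-chosen estimators via stable median. In *Proc. Conference on Learning Theory*, 2017.

E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, and S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.

L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A distribution-free theory of nonparametric regression*. Springer, New York, 2002.

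M. Hardt. Climbing a shaky ladder: better adaptive risk estimation. arXiv:1706.02733, 2017.

M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *Proc. IEEE Symposium on Foundations of Computer Science*, 2010.

M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. In *Proc. IEEE Symposium on Foundations of Computer Science*, 2014.

J. S. Huh. Efficient adaptive data analysis over dense data distributions. arXiv:2602.07732, 2026.

W. H. Kautz and R. C. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Inform. Theory*, 10(4):363–377, 1964.

X. Lyu and K. Talwar. Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396, 2024.

T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. In *Proc. Conference on Learning Theory*, 2015.

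G. Tardos. Optimal probabilistic fingerprint codes. In *Proc. ACM Symposium on Theory of Computing*, 2003.

A. B. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Ann. Statist.*, 32(1):135–166, 2004.

A. W. van der Vaart, S. Dudoit, and M. J. van der Laan. Oracle inequalities for multi-fold cross validation. *Statistics & Decisions*, 24(3):351–371, 2006.
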